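\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Elect}{\mathsf{Elect}}
\newcommand{\from}{\mathit{From}}
\newcommand{\into}{\mathit{Into}}
\newcommand{\src}{\mathit{source}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\tgt}{\mathit{target}}
\newcommand{\blk}{\mathit{block}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\own}{\mathit{own}}
\newcommand{\shared}{\mathit{shared}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\key}{\mathit{key}}
\SetKwProg{Proc}{procedure}{}{}

\title{\textbf{A short proof that strong bisimilarity can be computed in linear time on an arbitrary-write PRAM}}
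\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Martens, Groote, van den Haak, Hijma and Wijs showed how to compute strong bisimilarity in linear time on a parallel random access machine (PRAM) with arbitrary or priority concurrent writes. For $n$ states, $m$ transitions and $|\Act|\leq m$ action labels, they use $\max(n,m)$ processors, $\bigO(n+|\Act|)$ time and $\bigO(n+m)$ space. We give a short, self-contained proof of this theorem. Our algorithm splits one block at a time, by an inclusion test on sets of labels. As a result it needs no sorting, no prefix sums and no bookkeeping of unstable blocks. Under the same assumptions, and with the same processors and space, it runs in time $\bigO(n)$.
\end{abstract}

\section{Introduction}
Two states of a labelled transition system (LTS) are \emph{bisimilar} if they can keep matching each other's steps. The classical way to find the bisimilar states is to refine a partition until it becomes a bisimulation. For $n$ states and $m$ unlabelled transitions, this takes $\bigO(nm)$ time with the method of Kanellakis and Smolka~\cite{KS}, and $\bigO(m\log n)$ time with that of Paige and Tarjan~\cite{PT}.

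As the problem is $P$-complete~\cite{BGS}, polylogarithmic parallel time is not expected. Lee and Rajasekaran~\cite{LR} achieved time $\bigO(n\log n)$. Martens et al.~\cite{MGHHW,journal} reduced this to $\bigO(n+|\Act|)$, using linear space and $\max(n,m)$ processors of a PRAM with arbitrary or priority writes, where $|\Act|\leq m$ is the number of action labels.

Most of the machinery in~\cite{MGHHW} is there to handle labels. In all blocks simultaneously, each state compares a list of marks, one per outgoing label, with the list of a leader state. To line these lists up, the algorithm makes one refinement pass per label, sorts the transitions in parallel, and derives ranks and offsets from segmented and ordinary prefix sums. The iterations are then counted through recurrences for the numbers of blocks and of unstable blocks.

In this paper we prove the theorem without these ingredients, by making two changes.
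\begin{itemize}
\item We split \emph{one block at a time}. This is affordable, as at most $n-1$ proper splits can occur. One table indexed by labels is then enough to carry out a split. New blocks are numbered by a counter and visited in that order, which makes the iterations easy to count.
\item We ask whether a state \emph{lacks} a step that some other state of its block has. This amounts to two existence tests, each answered by a concurrent write, so there are no lists to line up. The block is then split by inclusion of label sets instead of equality.
\end{itemize}
One argument covers both labelled systems and unlabelled systems with an initial partition, and it relies on no earlier result. Since the algorithm never loops over the labels, the term $|\Act|$ also disappears from the time bound.

Section~\ref{sec:prelims} fixes the machine and the problem. Section~\ref{sec:algorithm} contains the algorithm and the entire proof. Section~\ref{sec:related} says which ideas come from earlier work, and Section~\ref{sec:conclusion} concludes.

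\section{Preliminaries}\label{sec:prelims}
\subsection{The PRAM Model}
We use the machine of~\cite{MGHHW}, the concurrent-read, concurrent-write (CRCW) PRAM. Its numbered processors execute one program synchronously on a shared memory. If several of them write to a cell in the same step, an \emph{arbitrary} one succeeds. Our proof holds whichever one that is, so it also covers the \emph{priority} rule, under which the lowest-numbered writer succeeds. Space is counted in cells, and every cell we use holds $\bigO(\log(n+m))$ bits.

\subsection{Strong Bisimulation}
An LTS $(S,\Act,\rightarrow)$ has finite sets $S$ of states and $\Act$ of labels, and transitions ${\rightarrow}\subseteq S\times\Act\times S$. We write $s\step{a}t$ for the $a$-transition with source $s$ and target $t$. The labels with which a state $s$ reaches a set $U\subseteq S$ form the set
\[ L(s,U)=\{a\in\Act \mid s\step{a}t \text{ for some } t\in U\}. \]

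\begin{definition}[Strong bisimulation]
A symmetric relation $R$ on $S$ is a bisimulation if, whenever $sRt$ and $s\step{a}s'$, there is a transition $t\step{a}t'$ with $s'Rt'$. States related by some bisimulation are bisimilar.
\end{definition}

The members of a partition of $S$ are its \emph{blocks}. We call a partition a bisimulation if the relation of sharing a block is one. We solve the following problem.

\smallskip
\textbf{Input:} An LTS and a partition $\pi_0$ of its states.

\textbf{Output:} The coarsest partition that refines $\pi_0$ and is a bisimulation.
\smallskip

\noindent
For $\pi_0=\{S\}$ the output consists of the bisimilarity classes. This case is called the Bisimulation Coarsest Refinement Problem (BCRP) in~\cite{MGHHW}. The case of a single label is the Relational Coarsest Partition Problem (RCPP).

As in~\cite{MGHHW}, all objects are given by indices. The states are $1,\dots,n$ with $n\geq1$, and the labels are $1,\dots,|\Act|$ with $|\Act|\leq m$. The transitions are $1,\dots,m$, in any order, and transition $e$ is given by $\src_e$, $\lab_e$ and $\tgt_e$. A partition is given by a number $\blk_s$ for each state $s$, with equal numbers for states in the same block. The numbers that describe $\pi_0$ lie in $\{1,\dots,n\}$.

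\section{Bisimulation Coarsest Refinement Problem}\label{sec:algorithm}
\subsection{A Sequential Algorithm}
Let $B_j=\{s\in S\mid \blk_s=j\}$. The non-empty sets $B_j$ are the blocks of the current partition. A counter $k$, initially $n$, bounds the block numbers used so far. Only the following operation changes the partition.

\begin{definition}[Split]\label{def:split}
Let $p$ be a state with block $B$, and let $U\subseteq S$. The operation $\Split(p,U)$ first determines
\[ B'=\{s\in B\mid L(s,U)\subseteq L(p,U)\}. \]
It then gives the states of $B'$ the number $k+1$, gives those of $B\setminus B'$ (if any) the number $k+2$, and increases $k$ by $2$.
\end{definition}

Blocks are never merged, and \emph{both} parts of $B$ receive a fresh number. Hence:
\begin{equation}\label{eq:frozen}
\text{once $j\leq k$, the set $B_j$ can change only by becoming empty for good.}\tag{$*$}
\end{equation}
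To decide where to split, we look for a transition of the following kind.

\begin{definition}[Witness]\label{def:witness}
A transition $p\step{a}q$ is a witness for $U\subseteq S$ if $a\notin L(p,U)$, while $a\in L(s,U)$ for some state $s$ in the block of $p$.
\end{definition}

Algorithm~\ref{alg:seq} visits the block numbers in increasing order, and moves on when the current set has no witness. A witness can only reveal that $p$ lacks an $a$-step into $U$ if $p$ has some $a$-transition. The \textbf{for}-loop therefore first separates states with different sets of outgoing labels.

\begin{algorithm}[ht]
$k:=n$; $c:=1$\;
\lFor{$p:=1$ \KwTo $n$}{$\Split(p,S)$}
\While{$c\leq k$}{
  \leIf{some transition $w$ is a witness for $B_c$}{$\Split(\src_w,B_c)$}{$c:=c+1$}
}
\caption{Refining one block at a time.\label{alg:seq}}
\end{algorithm}

For example, on $1\step{a}2\step{a}3$ with $\pi_0=\{S\}$, the \textbf{for}-loop ends with the blocks $B_8=\{3\}$ and $B_9=\{1,2\}$. When $c=8$, the transition $1\step{a}2$ is a witness, and $\Split(1,B_8)$ creates $B_{10}=\{1\}$ and $B_{11}=\{2\}$. No further witness is found.

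\subsection{The PRAM Algorithm}
We now perform a split, and the search for a witness, in constant time. Processor $i$ serves state $i$ if $i\leq n$, and transition $i$ if $i\leq m$. A statement that mentions $s$ is executed for all states at once, and one that mentions $e$ for all transitions at once. Other assignments are made by processor $1$. Each statement finishes before the next begins.

Let $\from(X)$ and $\into(X)$ be the sets of transitions whose source, respectively target, lies in $X$. We never construct these sets. The set $X$ is always $S$, a singleton or some $B_j$, so a transition can test its own membership in constant time.

\subsubsection{Data structures}
Besides the input, we store a bit $\mrk_s$ per state, scratch arrays $\cell$, $x$ and $y$ of length $m$, and two \emph{representatives} for each transition $e$:
\begin{enumerate}
\item $\own_e$ represents the transitions with the same label and the same source as $e$;
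\item $\shared_e$ represents the transitions with the same label as $e$ and a source in the same block.
\end{enumerate}
A representative is a member of the group that it represents. Its index gives that group an address in $\{1,\dots,m\}$, which keeps the space linear.

\subsubsection{The algorithm}
Algorithm~\ref{alg:pram} is built on one primitive, $\Find(\key,F)$. Here $F$ is a set of transitions and $\key$ is an array with values in $\{1,\dots,m\}$. The array $\lab$ qualifies because $|\Act|\leq m$. The three statements of $\Find$ have the following effect:
\begin{quote}
Each transition $e$ obtains a member of $F$ with the same key as $e$, or $\bot$ if there is none. Transitions with equal keys obtain the same answer.
\end{quote}
In particular, after $\Elect(r,X)$ all $a$-transitions in $\from(X)$ hold the same value in the array $r$, and this value is itself an $a$-transition in $\from(X)$.

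\begin{algorithm}[ht]
\Proc{$\Find(\key,F)$}{
  $\cell[\key_e]:=\bot$\;
  \lIf{$e\in F$}{$\cell[\key_e]:=e$}
  \Return $\cell[\key_e]$\;
}
\BlankLine
\Proc{$\Elect(r,X)$}{
  $x_e:=\Find(\lab,\from(X))$\;
  \lIf{$e\in\from(X)$}{$r_e:=x_e$}
}
\BlankLine
\Proc{$\Split(p,U)$}{
  $b:=\blk_p$; $\mrk_s:=0$\;
  $x_e:=\Find(\lab,\from(\{p\})\cap\into(U))$\;
  \lIf{$e\in\into(U)$ and $x_e=\bot$}{$\mrk_{\src_e}:=1$}
  \For{$v:=0$ \KwTo $1$}{
    $k:=k+1$\;
    \lIf{$\blk_s=b$ and $\mrk_s=v$}{$\blk_s:=k$}
    $\Elect(\shared,B_k)$\;
  }
}
\BlankLine
\tcp{Main program}
$k:=n$; $c:=1$\;
\For{$p:=1$ \KwTo $n$}{
  $\Elect(\own,\{p\})$; $\Split(p,S)$\;
}
\While{$c\leq k$}{
  $w:=\bot$; $x_e:=\Find(\own,\into(B_c))$; $y_e:=\Find(\shared,\into(B_c))$\;
  \lIf{$x_e=\bot$ and $y_e\neq\bot$}{$w:=e$}
  \leIf{$w\neq\bot$}{$\Split(\src_w,B_c)$}{$c:=c+1$}
}
\caption{The complete PRAM program, including initialisation.\label{alg:pram}}
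\end{algorithm}

\begin{lemma}\label{lem:implements}
Every run of Algorithm~\ref{alg:pram} carries out a run of Algorithm~\ref{alg:seq}.
\end{lemma}
\begin{proof}
In $\Split(p,U)$, the first call of $\Find$ yields $x_e=\bot$ iff $\lab_e\notin L(p,U)$. So a state $s$ is marked iff $L(s,U)\not\subseteq L(p,U)$. The marks are set before any block number changes, hence the procedure agrees with Definition~\ref{def:split}.

Now consider the start of an iteration of the \textbf{while}-loop, and let $e$ be a transition $p\step{a}q$. The value $\own_e$ was set by $\Elect(\own,\{p\})$. State $p$ has been renumbered at least once, by $\Split(p,S)$, and each renumbering is followed by an election in the new block. So, by~\eqref{eq:frozen}, $\shared_e$ was last set by $\Elect(\shared,B)$ with $B$ the current block of $p$. Since disjoint groups have distinct representatives,
\begin{align*}
\own_f=\own_e &\iff f \text{ is an $a$-transition with source } p,\\
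\shared_f=\shared_e &\iff f \text{ is an $a$-transition with source in } B.
\end{align*}
The two calls of $\Find$ therefore give $x_e=\bot$ iff $a\notin L(p,B_c)$, and $y_e\neq\bot$ iff $a\in L(s,B_c)$ for some $s\in B$. Thus the transitions that write to $w$ are exactly the witnesses for $B_c$.
\end{proof}

\subsection{Correctness}
By Lemma~\ref{lem:implements} we may reason about Algorithm~\ref{alg:seq}. We show that it splits neither too much nor too little.

\begin{lemma}\label{lem:coarse}
Let $R$ be a bisimulation that only relates states sharing a block of $\pi_0$. Then states related by $R$ share a block throughout Algorithm~\ref{alg:seq}.
\end{lemma}
\begin{proof}
The claim holds initially. Assume it holds before a call $\Split(p,U)$, and let $sRt$. If $s\step{a}s'$ with $s'\in U$, then $t\step{a}t'$ for some $t'$ with $s'Rt'$. The states $s'$ and $t'$ share a block, and $U$ is $S$ or a block, so $t'\in U$. By symmetry $L(s,U)=L(t,U)$, and the call keeps $s$ and $t$ together.
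\end{proof}

\begin{lemma}\label{lem:bisim}
When Algorithm~\ref{alg:seq} stops, the partition is a bisimulation.
\end{lemma}
\begin{proof}
Let $s$ and $t$ share a block at the end, and hence at all times. Let $s\step{a}s'$, and let $B_j$ be the final block of $s'$. We must show that $a\in L(t,B_j)$.

The call $\Split(t,S)$ kept $s$ with $t$, so $L(s,S)\subseteq L(t,S)$. Hence $t$ has an outgoing $a$-transition $e$. Consider the iteration in which $c$ moved from $j$ to $j+1$. By~\eqref{eq:frozen}, $B_j$ already had its final value, so $a\in L(s,B_j)$. As $e$ was not a witness for $B_j$, it follows that $a\in L(t,B_j)$.
\end{proof}

\subsection{Complexity Analysis}
It remains to count the iterations.

\begin{thm}\label{thm:main}
Let an LTS with $n$ states, $m$ transitions and $|\Act|\leq m$ labels, and a partition $\pi_0$, be given as in Section~\ref{sec:prelims}. On an arbitrary or priority CRCW PRAM with $\max(n,m)$ processors, Algorithm~\ref{alg:pram} computes the coarsest refinement of $\pi_0$ that is a bisimulation, in $\bigO(n)$ time and $\bigO(n+m)$ space. In particular, it solves BCRP and RCPP within these bounds.
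\end{thm}
\begin{proof}
A call of $\Split$ in the \textbf{while}-loop separates the states $p$ and $s$ of Definition~\ref{def:witness}, and so increases the number of blocks. There are thus at most $n-1$ such calls. Together with the $n$ calls in the \textbf{for}-loop, this gives $k\leq n+2(2n-1)<5n$ at all times. Every other iteration increments $c$, which requires $c\leq k$. So the \textbf{while}-loop stops after fewer than $6n$ iterations.

Each procedure executes a constant number of statements, each in constant time, so the run time is $\bigO(n)$. The memory consists of a constant number of scalars and of arrays of length $n$ or $m$.

The output refines $\pi_0$ and is a bisimulation by Lemma~\ref{lem:bisim}. By Lemma~\ref{lem:coarse}, every partition with these two properties refines the output.
\end{proof}

\section{Related Work}\label{sec:related}
The closest work is that of Martens et al.~\cite{MGHHW}, to whom Theorem~\ref{thm:main} is due with time $\bigO(n)$ for RCPP and $\bigO(n+|\Act|)$ for BCRP. Their journal article~\cite{journal} states the same bound for strong bisimilarity and also treats branching bisimilarity. From~\cite{MGHHW} we keep the assignment of processors to states and transitions, marking by concurrent writes, and the idea of first separating states by their outgoing labels. Electing a representative by writing to a cell and reading it back is their technique too, and builds on work of Wijs~\cite{Wijs}. We apply it to transitions instead of states. Heemstra, Martens and Wijs~\cite{HMW} describe a simplified version of the algorithm of~\cite{journal} for deterministic automata. It relies on each state having exactly one transition per label.

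Refinement with respect to a splitter block goes back to~\cite{KS,PT}. Lemma~\ref{lem:coarse} is the usual invariant of that method, and Lemma~\ref{lem:bisim} adapts the usual observation that stability survives refinement. Grouping transitions alongside states, so that the run time does not depend on the alphabet, appears in the sequential algorithms of Valmari and Lehtinen~\cite{VL} and Valmari~\cite{V10}. Valmari~\cite{V12} also replaces the worklist by a counter that visits blocks in order of creation. What we add is the combination of single splits by inclusion with the witness test, which reduces the whole parallel algorithm to the primitive $\Find$.

Groote, Martens and de Vink~\cite{GMV} proved that parallel algorithms based on partition refinement need $\Omega(n)$ time in the worst case, even for one label. Within that class, the time bound of Theorem~\ref{thm:main} is optimal as a function of $n$.

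\section{Conclusion}\label{sec:conclusion}
We have reproved the linear parallel time bound for strong bisimilarity from three short lemmas and a direct count. For $|\Act|\leq m$, on $\max(n,m)$ processors with arbitrary or priority writes, the proof gives time $\bigO(n)$ and space $\bigO(n+m)$.

The gain lies in the proof and in the worst-case bound, and we make no claim about speed in practice. Our algorithm always takes at least $n$ steps, whereas the main loop of~\cite{MGHHW} finishes sooner when there are few bisimilarity classes. It would be interesting to know whether splitting one block at a time also simplifies the parallel algorithm for branching bisimilarity in~\cite{journal}.

\end{document}
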